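# Regressor-Free Adaptive Inner/Outer Loop Control of Robotic Systems: Global Regulation to Every Reachable Target

Claude

*Autonomous unpublished manuscript*

**Abstract**—Most commercial manipulators accept only joint velocity or position commands, which a sealed inner loop executes. The dynamic modularity approach gives task-space convergence for such robots, but it needs kinematic and dynamic regressors and assumes that the estimated Jacobian keeps full row rank. We construct a switching outer loop regulator that needs neither. It applies to rigid manipulators with polynomially bounded dynamics under any unknown inner loop with a positive definite command gain, polynomial growth, and a contracting inverse. This class contains all PI and PID loops with positive diagonal gains. From every initial state, the signals and gains stay bounded and the end-effector converges to any target reachable within a given box of joint positions. For analytic kinematics, the convergence is exponential, even at singular targets. For revolute arms and references with a uniformly nonsingular branch of inverse kinematics, we also obtain global tracking. Without regressors, the tracking has any prescribed accuracy with bounded gains, or is exact with a growing gain and bounded commands. With regressors and a PI or PID loop, it is exact with constant gains. All results assume exact measurements, continuous-time commands, and no actuator limits.

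**Index Terms**—Inner/outer loop, adaptive control, uncertain kinematics, singularities, robotics.

## I. Introduction

A user who mounts a new tool or camera on a commercial robot would like to specify a target and leave the rest to the controller. Two kinds of missing information stand in the way:

1. The torque is produced by a factory-defined inner loop whose gains, and often whose structure, are undisclosed.
2. The tool, the payload, and the sensor change the kinematics and dynamics.

Adaptive Jacobian control addresses the second difficulty when the torque can be commanded (see, e.g., [2]). Wang, Ren, Cheah, Xie, and Lyu [1] addressed both, with an outer loop that commands an unknown PI or PID controller. Their regulation theorem [1, Theorem 1] gives bounded signals and asymptotic convergence. It requires both regressors, and it supposes that along the closed-loop motion an estimated gain ratio stays positive definite and the estimated Jacobian has full row rank. The PID version [1, Theorem 4] requires a gain inequality involving the unknown inner loop, as well as exponential stability of a time-varying system formed from the estimates. How to secure this stability is left open in [1, Remark 6].

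Later work has admitted less structured inner loops by means of neural networks [3] or extended state observers [4]. The analysis in [4] assumes known kinematics and a bounded derivative of the lumped disturbance, and it yields ultimate boundedness. Online Jacobian estimation [5] dispenses with a kinematic model, but relies on local information.

Related questions arise in extremum seeking. The sampling schemes in [6], [7] pass local extrema by visiting set points and waiting for a stable plant to settle, and their convergence is semiglobal and practical. Exact exponential convergence is known near nondegenerate extrema [8] and for certain degenerate minima with power-like growth [9], [10]. In our problem the plant need not be stable, the error norm may have many local minima, and its zero set may be singular.

In this paper, we first give a regulator that uses the measurements of [1] and removes all the requirements listed above (Theorem 1). Its only condition on the task is reachability, which for revolute arms is also necessary. For analytic kinematics, it strengthens asymptotic convergence to exponential convergence. To our knowledge, no earlier outer loop has these guarantees. We then treat tracking for revolute arms, with a condition on the true kinematics and the reference in place of the hypothesis on the estimated Jacobian (Theorems 2 and 3). Finally, we show that for revolute arms the stability hypothesis of [1, Remark 6] is unnecessary for the original controller too. The price of our global results is exploratory motion, whose duration can be exponential in the number of joints.

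Several ingredients are classical: high-gain control of minimum-phase systems [11], switching upon failure of a performance test [12], [13], visiting and waiting [6], [7], and local interpolation models [14]. The additional work lies in making the physical trajectory converge although probing never ends, keeping the gain bounded over infinitely many set points, and adapting to a singularity of unknown order.

## II. Preliminaries

### A. Background and Motivation

A rank hypothesis cannot always be enforced by parameter projection. For a planar two-link arm with estimated lengths $\hat l_1,\hat l_2$, we have $\det\hat J=\hat l_1\hat l_2\sin q_2$. The hypothesis fails for every estimate if the arm starts stretched. It cannot hold uniformly if the arm converges to the outer boundary of its workspace. We therefore seek hypotheses that involve only the plant and the task.

Throughout, $|\cdot|$ is the Euclidean norm or its induced norm, and $\sigma_m$ is the $m$-th singular value. The letter $c$ denotes positive constants, and $\mathcal P$ denotes polynomials with nonnegative coefficients. Both may change from line to line and depend on the plant, the task, and the initial state. They do not depend on time or on the running counters of the controller. Computations are treated as instantaneous.

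### B. Manipulator Kinematics and Dynamics

The joint position $q\in R^n$ and the task-space position $x\in R^m$, $m\le n$, satisfy

$$x=f(q),\qquad M(q)\ddot q+C(q,\dot q)\dot q+B\dot q+g(q)=Ku,\tag{1}$$

where $B\ge0$ and $K>0$ are constant diagonal matrices. We write $J=\partial f/\partial q$ when it exists, and $\Delta x=x-x_d$ for the error from the desired position $x_d$. The outer loop measures $q$, $\dot q$, and $x$, but not $\dot x$.

*Property 1:* $M$ is $C^1$, symmetric, and uniformly positive definite, and $\dot M=C+C^T$.

*Property 2:* $f$, $C$, and $g$ are locally Lipschitz, and $M$, $C$, and $g$ are bounded by a polynomial in $|q|+|\dot q|$.

These are standard properties of serial arms with revolute and prismatic joints. The Cartesian kinematics of such arms is also real analytic.

### C. The Inner Loop

Let $w\in R^n$ be the command sent by the outer loop. The inner loop has a state $\zeta$ of unknown finite dimension and is given by

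$$Ku=Dw+\psi(\zeta,q,\dot q),\qquad \dot\zeta=Gw+\chi(\zeta,q,\dot q),\tag{2}$$

with constant matrices $D$ and $G$.

*Assumption 1:* The maps $\psi,\chi$ are locally Lipschitz and polynomially bounded, and $D+D^T\ge2\underline dI$ for some $\underline d>0$. Moreover, $F=\chi-GD^{-1}\psi$ is contracting: for some $P=P^T>0$ and all arguments,

$$(\zeta-\zeta')^TP[F(\zeta,q,\dot q)-F(\zeta',q,\dot q)]\le-|\zeta-\zeta'|^2.\tag{3}$$

Both inner loops of [1] qualify for all positive diagonal gains. Let $q_c$ be the position command and take $w=\dot q_c$.

- For the PI loop $u=K_P(\dot q_c-\dot q)+K_I\zeta$ with $\zeta=q_c-q$, we have $D=KK_P$ and $F=-K_P^{-1}K_I\zeta$.
- For the PID loop $u=K_D(\dot q_c-\dot q)+K_P\zeta_2+K_I\zeta_1$ with $\dot\zeta_1=\zeta_2=q_c-q$, we have $D=KK_D$ and $F=(\zeta_2,-K_D^{-1}(K_I\zeta_1+K_P\zeta_2))$.

In both cases $F$ is linear and Hurwitz, so the Lyapunov equation gives (3). Adding a compensation term in $(q,\dot q)$ to $u$ does not affect (3). We do not assume that the inner loop stabilizes the arm.

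*Lemma 1:* Under Properties 1 and 2 and Assumption 1, the variable $z=\zeta-GD^{-1}M(q)\dot q$ transforms (1), (2) into

$$M\ddot q+C\dot q=Dw+h(z,q,\dot q),\qquad \dot z=\phi(z,q,\dot q).\tag{4}$$

Here $h,\phi$ are locally Lipschitz and polynomially bounded, and $\phi$ satisfies (3) in $z$. For some $\mu>0$, every command, and all $t\ge t'$,

$$|z(t)|\le c|z(t')|+\int_{t'}^te^{-\mu(t-\tau)}\mathcal P(|q(\tau)|+|\dot q(\tau)|)\,d\tau.\tag{5}$$

*Proof:* Take $h=\psi-B\dot q-g$. Eliminating $w$ gives

$$\dot\zeta=F+GD^{-1}(M\ddot q+C\dot q+B\dot q+g).$$

Since $\frac d{dt}(M\dot q)=M\ddot q+(C+C^T)\dot q$, we obtain $\phi=F+GD^{-1}(B\dot q+g-C^T\dot q)$. For fixed $(q,\dot q)$, the change from $\zeta$ to $z$ is a translation, so (3) is inherited. Hence

$$z^TP\dot z\le-|z|^2+|P||z||\phi(0,q,\dot q)|,$$

and the comparison lemma for $(z^TPz)^{1/2}$ yields (5). ∎

We call the system *revolute* if $f,M,C,g,\psi,\chi$ are $2\pi$-periodic in each component of $q$. In that case $|q|$ can be omitted from (5).

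## III. Adaptive Inner/Outer Loop Control

Let $Q\subset R^n$ be a compact box with nonempty interior, chosen by the user. The outer loop has two modules. The first brings the joints to requested points of $Q$, and the second selects those points.

### A. Joint-Space Positioning Module

A *request* consists of a point $r\in Q$ and a tolerance $\varepsilon\in(0,1]$. The command is

$$w=-2^ks,\qquad s=\dot q+2q+\eta,\qquad \dot\eta=q-r,\qquad \dot\rho=-\rho/k.\tag{6}$$

Initially $k=\rho=1$, and $\eta$ is chosen so that $s=0$. The following rules apply.

- **(R1)** When $r$ changes by $\Delta r$, increase $\rho$ by $k|\Delta r|$.
- **(R2)** Whenever $|s|\ge k$ or $|q-r|+|\dot q|\ge\rho$, increase $k$ by one and then set $\rho=k$. Repeat until neither inequality holds.
- **(R3)** A request is completed as soon as it has been active for at least one time unit and $\rho\le\varepsilon$. Only then may another be issued. Otherwise $r$ is held.

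By construction,

$$|s|\le k,\qquad |q-r|+|\dot q|\le\rho.\tag{7}$$

*Lemma 2:* Let Properties 1 and 2 and Assumption 1 hold. For every initial state and every finite or infinite sequence of requests, possibly chosen online, the solution exists for all time and $k$ changes finitely often. The signals $q,\dot q,\eta,\zeta,w,u,\rho$ are bounded, and every request is completed. If $r$ is eventually held constant, then $\rho\to0$.

*Proof:* We work on the maximal interval of existence, allowing for now that the events (R2) accumulate.

*Step 1: boundedness.* The linear system $\dot\eta=q-r$, $\dot q=-\eta-2q+s$ is exponentially stable. Therefore

$$|q(t)|+|\dot q(t)|+|\eta(t)|\le c\Big(1+\sup_{[0,t]}|s|\Big)\le ck(t).\tag{8}$$

By (5), $|z|\le\mathcal P(k)$. From (4) and (6),

$$M\dot s+Cs=-2^kDs+h_1,\qquad h_1=h+M(2\dot q+q-r)+C(2q+\eta),$$

where $|h_1|+|M|\le\mathcal P(k)$. Thus $V=s^TMs$ satisfies

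$$\dot V\le-2|s|\big(2^k\underline d|s|-\mathcal P(k)\big).$$

If $V\ge1$, then $|s|\ge\mathcal P(k)^{-1/2}$. Hence there is $k_0$ such that $\dot V<0$ whenever $V\ge1$ and $k\ge k_0$.

If $k$ reaches $k_0$, then $V$ is bounded from that time on. If it does not, then $|s|\le k_0$. In either case $s$ is bounded, and (8) and (5) bound $q,\dot q,\eta,z$. All Lipschitz constants below refer to one compact set and are independent of $k$.

*Step 2: decay for large $k$.* The continuous map $-P\phi(\cdot,r,0)$ is strongly monotone, so it has a unique zero $z^*(r)$. Inequality (3) gives $|z^*(r)|\le|P||\phi(0,r,0)|$ and

$$|z^*(r)-z^*(r')|\le|P|\,|\phi(z^*(r'),r,0)-\phi(z^*(r'),r',0)|\le c|r-r'|.$$

Set $s^*=2^{-k}D^{-1}h(z^*,r,0)$ and $\eta^*=s^*-2r$. These are bounded and Lipschitz on $Q$, uniformly in $k$. Define

$$\xi=(\xi_1,\xi_2)=(\eta-\eta^*,q-r),\qquad \tilde z=z-z^*,\qquad\tilde s=s-s^*.$$

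Between events,

$$\dot\xi_1=\xi_2,\qquad\dot\xi_2=\dot q=-\xi_1-2\xi_2+\tilde s,$$

$$\tilde z^TP\dot{\tilde z}\le-|\tilde z|^2+c|\tilde z|(|\xi|+|\tilde s|),$$

$$M\dot{\tilde s}+C\tilde s=-2^kD\tilde s+h_2.$$

Here

$$h_2=h-h(z^*,r,0)+M(2\dot q+\xi_2)+C(\tilde s-\dot q),\qquad |h_2|\le c(|\xi|+|\tilde z|+|\tilde s|).$$

Let $P_1$ solve the Lyapunov equation of the $\xi$-system with right side $-2I$, and put

$$U^2=\xi^TP_1\xi+\theta\tilde z^TP\tilde z+\tilde s^TM\tilde s.$$

For $0<\theta\le1$, Young's inequality gives

$$\frac d{dt}U^2\le-(1-c\theta)|\xi|^2-\theta|\tilde z|^2-(2^{k+1}\underline d-c)|\tilde s|^2+c|\tilde s|(|\xi|+|\tilde z|).$$

Fix $\theta$ with $c\theta\le1/2$. Then there are $k_1,\mu_1>0$ such that $\frac d{dt}U^2\le-2\mu_1U^2$ for all $k\ge k_1$.

*Step 3: the switching stops.* There is $c_1$, independent of $k$, with three properties: $U\le c_1$; $|q-r|+|\dot q|\le c_1U$; and a change of $r$ increases $U$ by at most $c_1|\Delta r|$. The last holds because $U$ is a norm in $(\xi,\tilde z,\tilde s)$ for fixed $M(q)$.

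Suppose that (R2) produces a value

$$k>\max\{k_1,\;1/\mu_1,\;c_1^2,\;\sup|s|\}.$$

At that instant $\rho=k$, so $U\le c_1\rho/k$. This inequality is preserved by the flow, since $\mu_1>1/k$, and by (R1). Consequently $|q-r|+|\dot q|\le c_1^2\rho/k<\rho$ and $|s|<k$, so (R2) never acts again.

Thus $k$ is bounded, and so are $\zeta,w,u,\rho$. Requests are at least one time unit apart, so the solution is global. After the last change of $k$, the variable $\rho$ decays exponentially during each request. This proves the remaining assertions. ∎

### B. Search-Based Adaptive Regulation Control

Let $x_d$ be constant. To *visit* $r$ with tolerance $\varepsilon$ means to issue this request and record $x$ at its completion. Let $\Pi$ be the Euclidean projection onto $Q$. Choose any $p_0\in Q$, set $N=1$, and define

$$b_\ell=2^{-2^\ell},\qquad\text{so that } b_{\ell+1}=b_\ell^2.$$

Stage $\ell=0,1,\dots$ proceeds as follows, with $b=b_\ell$.

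**Interpolation step.** Let $Q_\ell=\{q\in Q:|q-p_\ell|_\infty\le b^{1/N}\}$. Visit, with tolerance $b^3$, the tensor grid of $Q_\ell$ that has $3N$ equally spaced nodes per edge, endpoints included. Let $\hat f$ be the polynomial of degree less than $3N$ in each variable that takes the recorded values at the nodes. Select $r\in Q_\ell$ with

$$|\hat f(r)-x_d|\le\min_{Q_\ell}|\hat f-x_d|+b^3,\tag{9}$$

which is a finite computation. Visit $r$ with tolerance $b^3$. If the reading satisfies

$$|x-x_d|\le b^2,\tag{10}$$

set $p_{\ell+1}=r$ and end the stage.

**Expanding step.** If (10) fails, increase $N$ by one. For $j=0,1,\dots$, visit the points

$$\Pi(p_\ell+2^{-j}b^2\nu),\qquad\nu\in\mathbb Z^n,\quad|\nu|_\infty\le4^j,\tag{11}$$

with tolerance $2^{-j}b^2$. End the stage at the first point whose reading satisfies (10), and call that point $p_{\ell+1}$.

The controller depends only on $Q$ and $x_d$.

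*Theorem 1:* Let Properties 1 and 2 and Assumption 1 hold, and let $x_d\in f(Q)$. For every initial state of (1), (2), the above outer loop controller has the following properties.

1. The signals $q,\dot q,\eta,\zeta,w,u$ are bounded, the gain $2^k$ is eventually constant, and $\Delta x\to0$ and $\dot q\to0$.
2. If $f$ is real analytic near $Q$, then $N$ is eventually constant, and there are $q_\infty\in Q$ and $c,\lambda>0$ such that
$$|\Delta x(t)|+|\dot q(t)|+|q(t)-q_\infty|\le ce^{-\lambda t},\qquad t\ge0.\tag{12}$$

The constants may depend on the plant, the target, and the initial state.

*Proof:* Lemma 2 gives the boundedness and the eventual constancy of $k$. Let $L\ge1$ be a Lipschitz constant of $f$ on a ball containing $Q$ and the trajectory. By (7), a reading at $r$ with tolerance $\varepsilon$ differs from $f(r)$ by at most $L\varepsilon$. Put

$$Z=\{q\in Q:f(q)=x_d\},\qquad d_\ell=\operatorname{dist}(p_\ell,Z).$$

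*Step 1: every stage ends.* Suppose that $2^jb^2\ge d_\ell$ and $2^j\ge L(1+\sqrt n)$. Since $\Pi$ is nonexpansive, some point (11) lies within $\sqrt n\,2^{-j}b^2$ of $Z$. Its reading satisfies

$$|x-x_d|\le L(1+\sqrt n)2^{-j}b^2\le b^2.$$

Hence the stage ends, and every level $j$ used in it satisfies

$$2^jb^2\le2\max\{d_\ell,\;L(1+\sqrt n)b^2\}.\tag{13}$$

Each stage lasts at least one time unit, so the stages cover $[0,\infty)$.

*Step 2: the excursions shrink.* The last tolerance of stage $\ell-1$ is at most $b_{\ell-1}^2=b_\ell$. Thus (10) gives

$$|f(p_\ell)-x_d|\le(1+L)b_\ell,\qquad\ell\ge1.\tag{14}$$

Compactness of $Q$ now implies $d_\ell\to0$.

Let $R_\ell$ be the largest distance from $p_\ell$ to a point requested in stage $\ell$. At the start of that stage, $N\le\ell+1$. Together with (13), this gives

$$R_\ell\le c\big(b_\ell^{1/(\ell+1)}+d_\ell\big)\to0.$$

Once $k$ is constant, (R1) and (R3) show that each request of stage $\ell$ begins with $\rho\le b_\ell+2kR_\ell$. By (7), throughout every sufficiently late stage,

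$$|q-p_\ell|+|\dot q|\le c(b_\ell+R_\ell).\tag{15}$$

Assertion 1 follows from (14) and (15).

*Step 3: for analytic $f$, the expanding step is eventually unused.* We use the Łojasiewicz inequality in the following form [15, Sec. 6]. If $f$ is analytic near the compact box $Q$ and $Z\neq\emptyset$, then there are $c,\alpha>0$ with

$$\operatorname{dist}(q,Z)\le c|f(q)-x_d|^\alpha,\qquad q\in Q.$$

By (14), $d_\ell\le cb_\ell^\alpha$. Therefore $Q_\ell$ meets $Z$ whenever $N\ge2/\alpha$ and $\ell$ exceeds a fixed number.

Let $T$ be the Taylor polynomial of $f$ at $p_\ell$ of total degree $3N-1$. The Cauchy estimates hold uniformly on $Q$, so

$$\sup_{Q_\ell}|f-T|\le c^N(b^{1/N})^{3N}=c^Nb^3.$$

For $3N$ equally spaced nodes, the $j$-th Lagrange basis polynomial is bounded on the interval by $\binom{3N-1}{j}$. Hence tensor interpolation has norm at most $8^{nN}$ on any box. It reproduces $T$, and the recorded data differ from the nodal values of $T$ by at most $(c^N+L)b^3$. It follows that

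$$\sup_{Q_\ell}|\hat f-f|\le c_2^Nb^3,$$

with $c_2\ge1$ independent of $N$ and $\ell$.

If $Q_\ell$ meets $Z$, the reading at the point (9) therefore satisfies

$$|x-x_d|\le(2c_2^N+1+L)b^3.$$

Since $c_2^Nb_\ell\le c_2^{\ell+1}2^{-2^\ell}\to0$, this is at most $b^2$ for large $\ell$. Thus there is $\ell_0$ such that the interpolation step succeeds whenever $\ell\ge\ell_0$ and $N\ge2/\alpha$. Each failure increases $N$, so there are only finitely many failures.

*Step 4: the rate.* In all late stages, $N$ and $k$ are constant and $R_\ell\le\sqrt n\,b_\ell^{1/N}$. Since $|p_{\ell+1}-p_\ell|\le R_\ell$ and $b_{\ell+1}=b_\ell^2$, the points $p_\ell$ converge to some $q_\infty\in Z$, with $|p_\ell-q_\infty|\le cb_\ell^{1/N}$. By (15), the left side of (12) is at most $c\,2^{-2^\ell/N}$ during stage $\ell$.

A late stage has $(3N)^n+1$ requests. Each lasts at most $1+k\ln(c/b_\ell^3)\le c2^\ell$. Summing over the stages gives $t\le c2^\ell$ during stage $\ell$, and (12) follows. ∎

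*Remark 1:* For a revolute system, take $Q=[0,2\pi]^n$. Then $f(Q)$ is the whole workspace and is compact, so no controller can achieve $\Delta x\to0$ for $x_d\notin f(Q)$. The condition on the target is therefore necessary and sufficient.

*Remark 2:* Step 2 exploits the fact that the optimal error is known to be zero. A small error certifies that a solution is nearby, so the search need not return to distant regions. Step 3 handles singularities by raising the degree of the model until it compensates for the unknown exponent $\alpha$.

### C. Extension to Task-Space Tracking

Now let the system be revolute, with $f\in C^2$ and $Q=[0,2\pi]^n$. Let $x_d$ be $C^2$, with $x_d,\dot x_d,\ddot x_d$ bounded. The controller uses present and past values of $x_d$ and $\dot x_d$.

*Assumption 2:* There are $q_0\in Q$ with $f(q_0)=x_d(0)$, and $\delta,\sigma>0$, with the following property. Every continuous path $p:[0,T]\to R^n$ with $|p(0)-q_0|\le\delta$ and $|f(p(t))-x_d(t)|\le\delta$ on $[0,T]$ satisfies $\sigma_m(J(p(t)))\ge2\sigma$ on $[0,T]$.

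The controller does not know $q_0$, $\delta$, or $\sigma$. The assumption holds in each of the following cases.

- *The point $x_d(0)$ is reachable, and the closure of the range of $x_d$ contains no critical value of $f$.* The preimage of a small closed neighborhood of that closure is compact modulo $2\pi$ and has no singular point.
- *We have $n=m$ and $x_d=f(q_d)$ for a continuous $q_d$ with $\inf_t|\det J(q_d(t))|>0$.* On balls of a fixed small radius about $q_d(t)$, the matrix $J$ is uniformly nonsingular and $|p-q_d|\le c|f(p)-x_d|$. For small $\delta$, the path cannot leave these balls.

Choose a rate $\lambda>0$, an accuracy $\epsilon\in[0,1]$, and a sequence $(a_i)$ dense in $Q$. The controller performs trials $i=1,2,\dots$, each with four steps. When a trial is abandoned, the next one starts.

**Survey.** Restart the positioning module. Visit $2\pi\nu/i$ for $\nu\in\{0,\dots,i-1\}^n$, with tolerance $i^{-2}$. Extend the readings $x_\nu$ periodically and set

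$$\hat f(q)=\sum_{\nu\in\mathbb Z^n}x_\nu\prod_{j=1}^n\beta\Big(\frac{iq_j}{2\pi}-\nu_j\Big),$$

where $\beta$ is the centered cubic cardinal B-spline. Write $\hat J=\partial\hat f/\partial q$ and $\hat J^+=\hat J^T(\hat J\hat J^T)^{-1}$.

**Rest.** Let $S(t)=\max_{[0,t]}|\dot q|$. Hold the last node until a time $t_0$ at which $|\dot q|\le1$ has held for the preceding $1+S(t_0)$ time units. Such a time exists by Lemma 2.

**Branch selection.** Using the recorded reference, solve on $[0,t_0]$ the closed-loop inverse kinematics equation (cf. [16])

$$\dot p=\hat J^+(p)\big[\dot x_d-2\lambda(\hat f(p)-x_d)\big],\qquad p(0)=a_i.\tag{16}$$

Abandon the trial if $\sigma_m(\hat J(p))\le1/i$ occurs. Otherwise shift $p(t_0)$ by an element of $2\pi\mathbb Z^n$ so that $|q(t_0)-p(t_0)|_\infty\le\pi$.

**Tracking.** With $\tau=t-t_0$, define

$$\kappa=\frac i{e^{-\lambda\tau}+\epsilon},\qquad d=x-\hat f(q),\qquad y=\hat f(p)+d-x_d,\qquad\tilde q=q-p.$$

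The derivative of the measured residual $d$ is estimated by the filter

$$v=\kappa(d-\hat d),\qquad\dot{\hat d}=(\kappa+\dot\kappa/\kappa)(d-\hat d),\qquad\hat d(t_0)=d(t_0).\tag{17}$$

The command is generated by

$$\dot p=\hat J^+(p)(\dot x_d-v-2\lambda y),\qquad s=\dot q-\dot p+2\lambda\tilde q,\qquad w=-\kappa s.\tag{18}$$

Abandon the trial as soon as one of the following fails:

$$\sigma_m(\hat J(p))>1/i,\qquad|\dot q|+|\tilde q|+|v|+|w|<i^2,\qquad|\Delta x|<ie^{-\lambda\tau}+\epsilon.\tag{19}$$

*Theorem 2:* Consider a revolute system with $f\in C^2$ and a reference as above, satisfying Properties 1 and 2 and Assumptions 1 and 2. For every initial state, only finitely many trials are abandoned, the signals $\dot q,\ddot q,\zeta,w,u$ are bounded, and

$$|\Delta x(t)|\le ce^{-\lambda t}+\epsilon,\qquad t\ge0.\tag{20}$$

If $\epsilon>0$, all gains are bounded. If $\epsilon=0$, the gain $\kappa$ is unbounded, and in addition $|\Delta\dot x(t)|\le ce^{-\lambda t/2}$.

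*Proof:* While (19) holds, Lemma 1 and periodicity bound $z$, and hence $\zeta,u,\ddot q$. The signals $\dot p$ and $\hat d$ are bounded too. Thus no trial has a finite escape time.

Suppose that some trial is never abandoned. Then the boundedness assertions and (20) follow from (19). Moreover $\Delta\ddot x$ is bounded, so for every $\theta>0$,

$$|\Delta\dot x(t)|\le\frac{|\Delta x(t+\theta)|+|\Delta x(t)|}\theta+c\theta.$$

For $\epsilon=0$, the choice $\theta=e^{-\lambda t/2}$ gives the velocity estimate.

By density of $(a_i)$, it remains to show that trial $i$ is never abandoned if $i$ is large and $a_i$ is close to $q_0$. All constants below are independent of $i$ and of the earlier trials.

*Step 1: the start of tracking.* By the differentiation formula for B-splines [17], the values of $\hat f$ and of its first and second partial derivatives at $q$ are convex combinations of, respectively, the data and their first and second difference quotients at nodes within $c/i$ of $q$. The data errors are at most $c/i^2$. Hence, with $E=J-\hat J$,

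$$|f-\hat f|+|E|\le c/i,\qquad\|\hat f\|_{C^2}\le c.\tag{21}$$

Splitting the integral in (5) at the start of the rest period gives

$$|z(t_0)|\le c+e^{-\mu S(t_0)}\mathcal P(S(t_0))\le c.$$

Along (16), $\hat f(p)-x_d$ decays as $e^{-2\lambda t}$. For $i$ large and $a_i$ close to $q_0$, we thus have $|f(p)-x_d|\le\delta/4$. Assumption 2 and (21) give $\sigma_m(\hat J(p))\ge\sigma>1/i$. So branch selection succeeds, and we may also assume $|y(t_0)|\le\delta/4$.

*Step 2: the error system.* Put $\omega=\dot d-v$, where $\dot d=E(q)\dot q$. Equations (17) and (18) yield

$$\dot v=\kappa\omega,\qquad\dot y=-2\lambda y+\omega,\qquad\dot{\tilde q}=-2\lambda\tilde q+s.\tag{22}$$

Let $\bar m=\sup|M|$, define $\gamma$ by $\sqrt{\underline d\gamma}=2\bar m/\sigma$, and set

$$W^2=s^TMs+\gamma|\omega|^2.$$

At $t_0$ we have $|\dot q|\le1$, $|\tilde q|\le\pi\sqrt n$, and $v=0$. Hence $W(t_0)\le W_0$ for some $W_0\ge1$ independent of $i$.

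Consider the maximal interval starting at $t_0$ on which the solution of (4), (17), (18) satisfies $W<2W_0$ and $|y|<\delta/2$. There, $|f(p)-x_d|\le|y|+c/i\le\delta$. Apply Assumption 2 to the whole path $p$, with the shift undone. It gives $\sigma_m(\hat J(p))\ge\sigma$, so $|\hat J^+|\le1/\sigma$.

By (22), $|\tilde q|\le c$. Furthermore,

$$[I+\hat J^+(p)E(q)]\dot q=s-2\lambda\tilde q+\hat J^+(p)(\dot x_d+\omega-2\lambda y).$$

For large $i$ we have $|\hat J^+E|\le1/2$. Thus $\dot q,v,\dot p$ are bounded independently of $i$, and by (5) so is $z$. Differentiating $s$ and $\omega$, and using (4), (21), and (22), we obtain

$$\dot s=-\kappa M^{-1}Ds+\kappa\hat J^+\omega+O(1),\qquad\dot\omega=-\kappa EM^{-1}Ds-\kappa\omega+O(1),$$

where the $O(1)$ terms are bounded independently of $i$ and $t$.

*Step 3: decay.* These equations give

$$\frac12\frac d{dt}W^2\le-\kappa\Big[\underline d|s|^2+\gamma|\omega|^2-\Big(\frac{\bar m}\sigma+\frac ci\Big)|s||\omega|\Big]+cW.$$

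For large $i$, the coefficient of $|s||\omega|$ is at most $\sqrt{\underline d\gamma}$, so the bracket is at least $(\underline d|s|^2+\gamma|\omega|^2)/2$. The upper right derivative of $W$ is therefore at most $-\mu_2\kappa W+c_3$, for constants $\mu_2,c_3>0$.

We have $\kappa\ge i/2$ and $0\le\dot\kappa\le\lambda\kappa$. For $\mu_2i\ge8\lambda$, the comparison lemma yields

$$W\le W_0e^{-\mu_2i\tau/2}+\frac{2c_3}{\mu_2\kappa}.\tag{23}$$

Integrating (22) then gives

$$|y|\le\frac\delta4e^{-2\lambda\tau}+\frac ci(e^{-\lambda\tau}+\epsilon),\qquad|\tilde q|\le\pi\sqrt n\,e^{-2\lambda\tau}+\frac ci(e^{-\lambda\tau}+\epsilon).\tag{24}$$

For large $i$, (23) and (24) keep $W$ and $|y|$ away from $2W_0$ and $\delta/2$. The maximal interval is therefore $[t_0,\infty)$.

Finally, $\Delta x=y+\hat f(q)-\hat f(p)$, so $|\Delta x|\le ce^{-\lambda\tau}+c\epsilon/i$. Since $\kappa\le ie^{\lambda\tau}$, (23) gives $|w|\le c\kappa W\le ci$. Hence all of (19) holds forever when $i$ is large. ∎

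*Remark 3:* Only the computed path $p$ has to avoid singularities. The arm itself may start at one or cross one.

## IV. Generalizations and Further Discussions

### A. Exact Tracking With Constant Gains

The growing gain can be avoided when the information used in [1] is available. Suppose that the inner loop is known to be the PI loop, or known to be the PID loop, of Sec. II-C, with unknown gains. Suppose also that $\ddot x_d$ is available and that

$$J(q)\xi=Y_k(q,\xi)a_k,\qquad M\dot\xi+C\xi+B\xi+g=Y_d(q,\dot q,\xi,\dot\xi)a_d.$$

Here the constant vectors $a_k,a_d$ are unknown, and the regressors are known, locally Lipschitz, and periodic in $q$.

The identity $f(q)=f(0)+\int_0^1Y_k(\tau q,q)\,d\tau\,a_k$ places $f$ in a known finite-dimensional space of continuous functions. Evaluation at suitable finitely many points is injective on this space, and it remains injective under small displacements of the points. The controller visits these points with a sufficiently small tolerance, using a box that contains them. It then computes $f$ exactly from the recorded pairs $(q,x)$.

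Next it generates $p$ by (16) with $\hat f=f$, starting with $i=1$. Whenever $\sigma_m(J(p))\le1/i$ occurs, it increases $i$ and recomputes $p$ from time zero. Let $\dot q_r=\dot p-(q-p)$ and $s=\dot q-\dot q_r$.

Let $\varphi_j$ collect $s_j$, $(q_c-q)_j$, and row $j$ of $Y_d(q,\dot q,\dot q_r,\ddot q_r)$. In the PID case, append $\int_0^t(q_c-q)_j\,d\tau$ and $1$. Following the Slotine–Li design [18] and the scaled compensation of [1], set

$$w_j=\dot q_j+\varphi_j^T\hat\theta_j,\qquad\dot{\hat\theta}_j=-\varphi_js_j,\qquad j=1,\dots,n.\tag{25}$$

*Theorem 3:* Under the hypotheses of Theorem 2 and of this subsection, this controller switches finitely often for every initial state and every initial estimate. The signals $\dot q,\zeta,w,u,\hat\theta_j$ are bounded, and $\Delta x\to0$ and $\Delta\dot x\to0$.

*Proof:* The visits end by Lemma 2. As in Step 1 of the preceding proof, the index $i$ stops increasing. For each $i$, the signals $\dot p,\ddot p$ are bounded. For the last one, $f(p)-x_d$ and its derivative tend to zero.

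Since $M\dot s+Cs+Bs=Ku-Y_da_d$, there are constant vectors $\theta_j$ such that

$$[M\dot s+Cs+Bs+s]_j=D_{jj}\varphi_j^T(\hat\theta_j-\theta_j).$$

Between switches, the function

$$V=\tfrac12s^TMs+\tfrac12\sum_jD_{jj}|\hat\theta_j-\theta_j|^2$$

therefore satisfies $\dot V\le-|s|^2$. This bounds $s$ and $\hat\theta_j$, and hence $q-p$, $\dot q$, and $\ddot q_r$. Lemma 1 then bounds $\zeta$, so $\varphi_j,w,u,\dot s$ are bounded.

After the last switch, $s\in\mathcal L_2$, and Barbalat's lemma gives $s\to0$. Thus $q-p\to0$ and $\dot q-\dot p\to0$. Uniform continuity of $f$ and $J$ completes the proof. ∎

### B. The Hypotheses on the Estimated Inner Gains

For revolute systems, Lemma 1 also strengthens Theorems 1 and 4 of [1] without changing their controllers. Those theorems assume, respectively, that the estimate $\hat{\mathcal K}_I$ is uniformly positive definite and that $\ddot z+\hat{\mathcal K}_P\dot z+\hat{\mathcal K}_Iz=0$ is uniformly exponentially stable. Both hypotheses can be deleted.

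Indeed, the Lyapunov arguments in [1] use neither of them. In the notation of that paper, these arguments bound $\dot q$, the estimates, $q-q_r$, and, in the PID case, $\int_0^t(q-q_r)$. The two hypotheses serve only to bound $q_c-q_r$, its derivative, and, in the PID case, its integral.

Since $\dot q$ is bounded, Lemma 1 bounds $\zeta$. This bounds $q_c-q$ and, in the PID case, its integral. Adding the corresponding bounds for $q-q_r$ gives those for $q_c-q_r$, and the command equation then bounds $\dot q_c$. This is the familiar minimum-phase argument of adaptive control. The remaining hypotheses of those two theorems are unchanged.

### C. Further Discussions

The guarantees concern boundedness and convergence. We do not claim Lyapunov stability or uniform transient bounds. The set points stay in $Q$, but the arm is not confined to $Q$ during transients, and obstacles are not modeled.

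The grids grow exponentially with $n$, so the rate in (12) may be small. Measurement noise, sampling of the outer loop, and actuator saturation are not analyzed, and no simulations or experiments are reported.

## V. Conclusion

For manipulators satisfying Properties 1 and 2 under inner loops satisfying Assumption 1, task-space regulation needs no regressor, no knowledge of the inner gains or order, and no Jacobian rank condition. One outer loop with bounded gains reaches every target in $f(Q)$ from every initial state, and it does so exponentially when the kinematics is analytic. For revolute arms, global tracking is possible whenever the reference has a uniformly nonsingular branch in the sense of Assumption 2. Reducing the exploratory motion by exploiting the structure of serial chains is a natural next problem.
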